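\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{techlemma}{Technical Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\X{\mathbf{X}}
\def\x{\mathbf{x}}
\def\M{\mathbf{M}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\G{\mathcal{G}}
\def\one{\mathbf{1}}

\title{On the Consistency of Random Forests with Missing Entries and No Minimum Leaf Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\'omez-M\'endez and Joly introduced a random forest that assigns incomplete observations to child nodes by maximizing the CART criterion. Their consistency theorem requires the minimum number $q_n$ of observations per leaf to diverge. We remove this requirement. In additive models the forest is consistent for every $q_n\ge1$, provided that the size below which a cell is no longer split diverges and is negligible with respect to the sample size of a tree. Neither condition can be dropped. The result allows dependent covariates, heteroscedastic noise with finite variance, missingness that depends on unobserved covariates, and the bootstrap. Without missing entries it applies to Breiman's forest with its usual \texttt{nodesize} rule, for which it also appears to be new. The main step shows that unconstrained CART splits isolate only a vanishing fraction of the noisy observations in small leaves.
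\end{abstract}

\section{Introduction}

Random forests \cite{Breiman} are among the standard tools for regression and classification. They average regression trees grown on resampled data with the CART criterion \cite{BFOS}, and they have few parameters. In common implementations the amount of smoothing is set by a single integer, \texttt{nodesize}: a cell is split whenever it holds more observations than that. This rule puts no constraint on the two children. The distinction matters because CART tends to cut near the boundary of a cell when the signal is weak \cite{BFOS,CKT}. However large \texttt{nodesize} is, a leaf may consist of one observation, selected for its extreme response.

The available theory for greedy trees excludes this difficulty by assumption. For additive models, Scornet, Biau and Vert \cite{SBV} prove consistency when a tree built on $a_n$ observations has $t_n\to\infty$ leaves with $t_n(\log a_n)^9/a_n\to0$. Their result on fully grown trees needs a further hypothesis on the dependence between the noise and the partition. Klusowski and Tian \cite{KT} allow general designs and high dimension, and they limit the depth of the trees. So do Chi et al.\ \cite{Chi} and Mazumder and Wang \cite{MW}, who replace additivity by a sufficient impurity decrease condition. Elie-Dit-Cosaque and Maume-Deschamps \cite{EM} allow the bootstrap but require large leaves, and Xu, Cai and Tan \cite{XCT} obtain rates by stopping when the impurity decrease is small. In the opposite direction, Chetverikov, Shaikh and Wilhelm \cite{CSW} have recently shown, with one covariate, that Breiman's bootstrap forest is inconsistent for every fixed \texttt{nodesize}. They mention a growing \texttt{nodesize} as a possible remedy. We know of no earlier proof that this remedy works.

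Trees can also handle missing values without a preliminary imputation. Examples are surrogate splits \cite{BFOS} and Missing Incorporated in Attributes \cite{Twala}; see \cite{Josse} for a comparison. G\'omez-M\'endez and Joly \cite{GJ} optimize the CART criterion jointly over the cut and over the assignation of the incomplete observations to the children. Their main theorem, which is the closest result to ours, states consistency in probability for a continuous additive model with uniform design, Gaussian noise and entries missing completely at random (MCAR). It requires every child to keep at least $q_n\to\infty$ observations. They regard this condition as suboptimal, and conjecture that $a_n/t_n\to\infty$ could replace it.

In this paper we prove that no constraint on the size or on the number of the leaves is needed. For every $q_n\ge1$, the forest is consistent as soon as
\[
\texttt{nodesize}\to\infty\qquad\text{and}\qquad \texttt{nodesize}/a_n\to0 .
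\]
These are the classical conditions on the number of neighbors in nearest neighbor regression, and we show that both are necessary. The conjecture of \cite{GJ} follows from the easier part of the argument.

Section \ref{sec:rf} fixes the notation. Section \ref{sec:main} describes the algorithm and states the results. Consistency is proved in Section \ref{sec:proof} and necessity in Section \ref{sec:sharp}.

\section{Random Forests: Cells, Splits and Missing Entries}\label{sec:rf}

Let $\X\in[0,1)^p$ have law $\mu$, with $p$ fixed, and let $Y$ be a real response. Put $m(\x)=\E[Y|\X=\x]$ and $\varepsilon=Y-m(\X)$. Each tree is built on $a_n\le n$ \emph{draws}, taken uniformly from $n$ independent observations, with or without replacement. Copies of the same observation count as different draws.

A cell $A$ consists of a box $B(A)=\prod_h[x_h^-(A),x_h^+(A))$, possibly empty, and a nonempty set $I(A)$ of draws. We write $N(A)=|I(A)|$, and $\bar Y_A$ for the mean response over $I(A)$. The tree estimate $m_n(\x;\Theta)$ equals $\bar Y_A$ on the box of each final cell $A$. Here $\Theta$ is the randomization of the tree. With $M$ independent copies of $\Theta$, the forest is
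\[
m_{M,n}(\x)=\frac1M\sum_{k=1}^M m_n(\x;\Theta_k).
\]

\paragraph{The CART criterion.}
The \emph{gain} of dividing $I(A)$ into nonempty parts $S$ and $I(A)\setminus S$ is the decrease of the residual sum of squares,
\[
G(A,S)=\frac{N(A)}{|S|\,(N(A)-|S|)}\Bigl(\sum_{i\in S}(Y_i-\bar Y_A)\Bigr)^2 .
\]
It is $N(A)$ times the criterion $L_n$ of \cite{GJ}. In particular,
\begin{equation}\label{eq:gain}
\Bigl|\sum_{i\in S}(Y_i-\bar Y_A)\Bigr|\le\sqrt{|S|\,G(A,S)} .
\end{equation}

\paragraph{Missing values.}
Each observation carries a vector $\M\in\{0,1\}^p$, where $\M^{(h)}=1$ means that $\X^{(h)}$ is missing. The observation is \emph{complete} if $\M=0$. The response is always observed. The $n$ triples $(\X,Y,\M)$ are i.i.d. The law of $(\X,Y)$ is fixed, while the law of $\M$ given $(\X,Y)$ may depend on $n$. As in \cite{GJ}, the forest is evaluated at an independent, fully observed point $\X\sim\mu$.

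\section{Main Result}\label{sec:main}

\subsection{The Algorithm}

The parameters are $\texttt{mtry}\in\{1,\dots,p\}$, the minimum leaf size $q_n\ge1$, and $K_n=\texttt{nodesize}\ge2q_n-1$.

A split of $A$ in direction $h$ is given by a position $z\in[x_h^-(A),x_h^+(A)]$ and an arbitrary set $S'\subset\{i\in I(A):\M_i^{(h)}=1\}$. The left child has the box $B(A)\cap\{\x^{(h)}<z\}$ and the draws
\[
S=\{i\in I(A):\M_i^{(h)}=0,\ \X_i^{(h)}<z\}\cup S' .
\]
The right child receives the rest. We call such a set $S$ an \emph{$h$-set} of $A$. It is \emph{admissible} if $q_n\le|S|\le N(A)-q_n$.

The root holds the whole cube and all the draws. Cells are processed in order of increasing depth.
\begin{enumerate}
\item If $N(A)\le K_n$, the cell $A$ is final.
\item Otherwise $A$ is \emph{examined}. A set of \texttt{mtry} directions is drawn uniformly, and an admissible split of maximal gain in these directions is performed. If there is no admissible split, which can happen because of repeated draws, then $A$ is final.
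\end{enumerate}
Ties, including the position of $z$ between two observed values, are broken by any measurable rule that does not use later draws of directions. This is the algorithm of \cite{GJ}. With complete data, $q_n=1$ and $a_n=n$ draws with replacement, it is Breiman's.

To cover the conjecture of \cite{GJ}, we also allow a budget $t_n$: once the partition has $t_n$ cells, all of them become final. The value $t_n=\infty$ means that there is no budget.

Every observed coordinate of a draw in $I(A)$ lies in the corresponding side of $B(A)$. A complete draw $i$ belongs to $I(A)$ if and only if $\X_i\in B(A)$.

\subsection{Hypotheses and Main Theorem}

\begin{hypothesis}[H1]
The coordinates of $\X$ have no atoms, $\E|Y|^\beta<\infty$ for some $\beta\ge2$, and $m(\x)=\sum_{h=1}^p f_h(\x^{(h)})$ with $\E f_h(\X^{(h)})^2<\infty$ for all $h$.
\end{hypothesis}

\begin{hypothesis}[H2]
There are a constant $\pi>0$ and functions $\pi_n$ such that $\P[\M=0\,|\,\X,Y]=\pi_n(\X)\ge\pi$ for all large $n$.
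\end{hypothesis}

\begin{theorem}\label{T1}
Assume H1 and H2. Suppose that $K_n/a_n\to0$, that $t_n\to\infty$ (for instance $t_n\equiv\infty$), and that one of the following holds:
\[
\text{\rm(a)}\quad K_n\to\infty,\qquad\qquad\text{\rm(b)}\quad a_n/t_n\to\infty .
\]
Then, for every choice of $q_n$, of \texttt{mtry} and of the number of trees $M=M_n\ge1$,
\[
\E\,|m_{M,n}(\X)-m(\X)|^r\longrightarrow0\qquad\text{for all }1\le r<\beta .
\]
\end{theorem}

Case (a) is our main result. Case (b) is the condition conjectured in \cite{GJ}, where it was suggested that individual trees might then be inconsistent. Taking $M=1$ shows that they are consistent.

The regression model of \cite{GJ} satisfies H1 for every $\beta$, so in that model we obtain convergence in every $L^r$. Hypothesis H1 needs neither a density for $\X$, nor continuity of $m$, nor independence of $\varepsilon$ and $\X$. Additivity can be replaced by sufficient impurity decrease; see Remark \ref{rem:sid}.

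Hypothesis H2 holds when entries are deleted independently and completely at random, with limiting rates below one. It also allows an entry to be missing because of its own value, and it says nothing about how the incomplete patterns are chosen. The MCAR hypothesis of \cite{GJ} constrains the indicators one at a time, so it formally allows samples without complete observations. We exclude these, and some such exclusion is unavoidable under H1. Indeed, let $(V_1,V_2,Y)$ be jointly Gaussian with standard margins, $\mathrm{Cov}(V_h,Y)=1/2$ and $\mathrm{Cov}(V_1,V_2)=\rho\in\{0,1/2\}$. Let $\X^{(h)}=\Phi(V_h)$, and delete one of the two coordinates by a fair coin. The law of the data does not depend on $\rho$, whereas $m(\X)=(V_1+V_2)/(2+2\rho)$ does.

Without a budget, the two conditions on $K_n$ are necessary, already in the model of \cite{GJ}.

\begin{theorem}\label{T2}
Let $\X$ be uniform, let $m$ be continuous and additive with $m(\X)$ atomless, and let $\varepsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, be independent of $\X$. Take $a_n\to\infty$ draws without replacement and $t_n\equiv\infty$. If $K_n\not\to\infty$ or $K_n/a_n\not\to0$, there is $\pi^\star<1$ with the following property. For every mechanism satisfying H2 with $\pi\ge\pi^\star$, and every choice of $q_n$ and \texttt{mtry}, the tree $m_n(\X;\Theta)$ does not converge to $m(\X)$ in probability.
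\end{theorem}

In particular, the condition $K_n/a_n\to0$ must also be understood in the theorem of \cite{GJ}. Our results give no rate of convergence. They also leave aside forests with bounded $K_n$ that average many trees on small subsamples.

\section{Proof of Theorem \ref{T1}}\label{sec:proof}

By Jensen's inequality it suffices to study one tree, which we denote by $T$. We write $a,K,q$ for $a_n,K_n,q_n$, and note that $a\to\infty$. The draws are numbered $1,\dots,a$. Let $\nu(d\x)=\pi_n(\x)\mu(d\x)$, so that $\pi\mu\le\nu\le\mu$. Let $\varphi(x)=x\log(e/x)$, which increases on $[0,1]$ from $\varphi(0)=0$.

Let $w_i$ be the multiplicity of the observation picked by draw $i$. Either $w_i=1$, or $w_i-1$ is binomial with parameters $a-1$ and $1/n$. Thus $\E w_i\le2$ and all the moments of $w_i$ are bounded. Moreover $w_*=\max_iw_i$ satisfies $w_*^2\le\sum_iw_i=O_\P(a)$.

A \emph{site} is the first draw of a complete observation. Almost surely, distinct observations differ in every coordinate. Define
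\[
Z_i=\begin{cases}m(\X_i)&\text{if $i$ is complete,}\\ Y_i&\text{otherwise,}\end{cases}
\qquad\qquad
\xi_i=\begin{cases}w_i\varepsilon_i&\text{if $i$ is a site,}\\0&\text{otherwise.}\end{cases}
\]
Copies of a complete observation are never separated. Hence
\begin{equation}\label{eq:dec}
\sum_{i\in S}Y_i=\sum_{i\in S}Z_i+\sum_{i\in S}\xi_i\qquad\text{if $S=I(A)$ or $S$ is an $h$-set of a cell $A$.}
\end{equation}
Let $\G$ be generated by the resampling and by all the pairs $(\X_i,\M_i)$. By H2, the law of $Y$ given $\X$ and $\M=0$ is its law given $\X$. So the $\xi_i$ are independent and centered given $\G$. Put
\[
\rho_i=\E\bigl[|\xi_i|\,\big|\,\G\bigr],\qquad v_i=\E[\xi_i^2\,|\,\G],\qquad\text{and note that}\quad \E\sum_iv_i\le2a\,\E Y^2 .
\]
Finally, let $G(A)$ be the gain of the split performed at $A$, or $0$ if $A$ is final. The gains telescope, so
\begin{equation}\label{eq:energy}
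\sum_AG(A)\le\sum_iY_i^2 .
\end{equation}

The theorem rests on the following statement.

\begin{proposition}\label{P1}
Assume H1, H2, $K/a\to0$, $t_n\to\infty$ and $K\to\infty$. For every integer $k\ge1$ and every $\tau>0$, the number of sites with $\rho_i\ge\tau$ that lie in final cells with $N(A)\le k$ is $o_\P(a)$.
\end{proposition}

We need two lemmas. The first says that the top of the tree already fits $m$ on the complete draws and $Y$ on the others. Let $\mathcal P_d$ consist of the cells of depth $d$ and the final cells of smaller depth.

\begin{lemma}\label{L1}
Assume H1, H2, $K/a\to0$ and $t_n\to\infty$. There are deterministic depths $d_n$ with $2^{d_n}\le\sqrt a$ and the following property. For $A\in\mathcal P_{d_n}$, set $c(\x)=\bar Y_A$ on $B(A)$ and $c_i=\bar Y_A$ on $I(A)$. Set $e_i=|Z_i-c_i|$. Then
\[
\int|m-c|\,d\mu+\frac1a\sum_ie_i\xrightarrow{\ \P\ }0 .
\]
\end{lemma}

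The second controls the noise in large cells and the passage from the sample to a new point.

\begin{lemma}\label{L2}
Assume H1 and H2.
\begin{enumerate}
\item[(i)] For $1\le k\le a$, with $C$ depending only on $p$ and $\E Y^2$,
\[
\E\sum_{A\text{ final},\ N(A)>k}\ \Bigl|\sum_{i\in I(A)}\xi_i\Bigr|\le Ca\sqrt{\varphi(1/k)} .
\]
\item[(ii)] There is a random variable $\Lambda$, each moment of which is bounded in terms of $p$ only, with the following property. If a family of final cells holds $j$ draws in total, the union $U$ of their boxes satisfies $\mu(U)\le\pi^{-1}\Lambda\,\varphi(j/a)$.
\end{enumerate}
\end{lemma}

Besides the bounded differences inequality and the finite class bound for Rademacher averages \cite[Section 3]{BBL}, we use two standard facts. First, for independent pairs $(V_i,U_i)\in\R^{p+1}\times\R$,
\begin{equation}\label{eq:max}
\E\sup_Q\Bigl|\sum_i\bigl(U_i\one_{V_i\in Q}-\E[U_i\one_{V_i\in Q}]\bigr)\Bigr|\le C_0\Bigl(\sum_i\E U_i^2\Bigr)^{1/2},
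\end{equation}
where $Q$ ranges over products of intervals and $C_0$ depends only on $p$. This is symmetrization followed by Dudley's bound and the uniform entropy bound for a VC class \cite[Sections 2.2, 2.3 and 2.6]{VW}. Second, let $P_N$ be the empirical measure of $N$ independent points of law $P$, and let $\mathcal U$ be a class of sets with shatter coefficient $\mathbb S$. The relative deviation inequality \cite[Theorem 5.1]{BBL} implies that, with probability at least $1-\delta$,
\begin{equation}\label{eq:rel}
P(U)\le2P_N(U)+\frac4N\bigl(\log\mathbb S(2N)+\log(4/\delta)\bigr)\qquad\text{for all }U\in\mathcal U .
\end{equation}

\subsection{Proof of Lemma \ref{L1}}

Additivity enters only through the next statement. The idea of testing the residual against a combination of stumps comes from \cite{KT}.

\begin{techlemma}\label{TL1}
For every $\eta>0$ there is $\delta>0$, independent of $n$, such that the following holds. If $c$ is constant on each box $B$ of a finite partition of the cube into boxes, and
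\[
D:=\sum_B\ \sup_{h,z}\Bigl|\int_{B\cap\{\x^{(h)}<z\}}(m-c)\,d\nu\Bigr|\le\delta,
\]
then $\int|m-c|\,d\nu\le\eta$.
\end{techlemma}

\begin{proof}
On each box let $\bar m$ be the $\nu$-mean of $m$. Taking $z=1$ shows that $\int|\bar m-c|\,d\nu\le D$. Hence the sum defining $D$ is at most $2D$ when $\bar m$ replaces $c$.

By H1 there is a finite sum $g=g_0+\sum_lg_l\one\{\x^{(h_l)}<z_l\}$ with $\|m-g\|_{L^2(\mu)}\le\eta/2$. Put $V=\sum_{l\ge1}|g_l|$. Since $m-\bar m$ is orthogonal in $L^2(\nu)$ to $\bar m$ and to the constants,
\[
\|m-\bar m\|_{L^2(\nu)}^2=\int(m-\bar m)g\,d\nu+\int(m-\bar m)(m-g)\,d\nu\le2VD+\frac\eta2\|m-\bar m\|_{L^2(\nu)} .
\]
Therefore $\int|m-c|\,d\nu\le\eta/2+\sqrt{2VD}+D$.
\end{proof}

\begin{remark}\label{rem:sid}
Instead of additivity, suppose that $m$ is bounded and that the sufficient impurity decrease condition of \cite{Chi} holds for $\nu$. That is, for some $\alpha$ independent of $n$ and every box $B$,
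\[
\int_B(m-\bar m)^2d\nu\le\alpha\sup\frac{\nu(B)}{\nu(B_L)\nu(B_R)}\Bigl(\int_{B_L}(m-\bar m)\,d\nu\Bigr)^2,
\]
where the supremum is over the cuts $B=B_L\cup B_R$. The last integral is at most $2\|m\|_\infty\min(\nu(B_L),\nu(B_R))$ in absolute value, so $\|m-\bar m\|^2_{L^2(\nu)}\le8\alpha\|m\|_\infty D$. Technical Lemma \ref{TL1} follows, and Theorem \ref{T1} holds with the same proof.
\end{remark}

\begin{proof}[Proof of Lemma \ref{L1}]
Fix an integer $\bar d$, and let $n$ be so large that $t_n>2^{\bar d}$. The budget then affects no cell of depth less than $\bar d$.

For an examined cell, let $G^*(A)$ be the largest admissible gain over all $p$ directions, or $0$ if there is no admissible split. A best direction is offered with conditional probability at least $1/p$. By \eqref{eq:energy}, $\E\sum_AG^*(A)\le pa\,\E Y^2$. So there is a deterministic depth $d=d(n,\bar d)<\bar d$ such that the sum $\Gamma$ of $G^*(A)$ over the examined cells of depth $d$ satisfies
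\begin{equation}\label{eq:Gamma}
\E[\Gamma/a]\le p\,\E Y^2/\bar d .
\end{equation}
Define $c$ and $c_i$ from $\mathcal P_d$. For $A\in\mathcal P_d$, let $\omega(A)$ be the maximum of $|\sum_{i\in S}(Y_i-\bar Y_A)|$ over all directions $h$ and all $h$-sets $S$, admissible or not.

Put $L=K+1+w_*=o_\P(a)$. Every $h$-set belongs to an increasing chain of $h$-sets from $\emptyset$ to $I(A)$ whose steps add at most $w_*$ draws. If $N(A)>L$, then $N(A)>2q+w_*$, so every $h$-set differs from an admissible one by at most $L$ draws. Such a cell is split, and therefore has depth $d$. By \eqref{eq:gain} and the Cauchy--Schwarz inequality,
\[
\omega(A)\le\sqrt{N(A)G^*(A)}+\Bigl(L\sum_{i\in I(A)}Y_i^2\Bigr)^{1/2}.
\]
If $N(A)\le L$, the second term alone bounds $\omega(A)$. There are at most $2^{\bar d}$ cells, hence
\begin{equation}\label{eq:Omega}
\Omega:=\frac1a\sum_{A\in\mathcal P_d}\omega(A)\le\sqrt{\Gamma/a}+o_\P(1).
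\end{equation}

The draws of $A$ that miss coordinate $h$ and have $Y_i>\bar Y_A$ form an $h$-set. So do those that have $Y_i<\bar Y_A$. Therefore
\begin{equation}\label{eq:inc}
\sum_{i\in I(A),\ \M_i\ne0}|Y_i-\bar Y_A|\le2p\,\omega(A).
\end{equation}
Removing the incomplete draws from an $h$-set, we deduce that for all $h$ and $z$,
\begin{equation}\label{eq:com}
\Bigl|\sum_{i\in I(A),\ \M_i=0,\ \X_i^{(h)}<z}(Y_i-\bar Y_A)\Bigr|\le(2p+1)\,\omega(A).
\end{equation}

Now condition on the resampling and apply \eqref{eq:max} to the distinct observations. Take $V_i=(\X_i,m(\X_i))$, and take $U_i$ equal to $w_i\one_{\M_i=0}$ times one of $1$, $Y_i$ and $m(\X_i)$. After division by $a$, the three uniform deviations are $O_\P(a^{-1/2})$. Also $\max_A|\bar Y_A|\le\max_i|Y_i|=o_\P(\sqrt a)$. Hence \eqref{eq:com} gives
\[
D\le(2p+1)\Omega+o_\P(1).
\]
Dividing each box according to whether $m(\x)>\bar Y_A$, the same bounds give
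\[
\frac1a\sum_{i:\,\M_i=0}|m(\X_i)-c_i|=\int|m-c|\,d\nu+o_\P(1).
\]
Together with \eqref{eq:inc}, this shows that
\[
\int|m-c|\,d\mu+\frac1a\sum_ie_i\le(1+\pi^{-1})\int|m-c|\,d\nu+2p\,\Omega+o_\P(1).
\]
Let $\eta>0$. By \eqref{eq:Gamma}, \eqref{eq:Omega}, Markov's inequality and Technical Lemma \ref{TL1}, we can choose $\bar d$ so that, for all large $n$, the right side exceeds $\eta$ with probability at most $\eta$. Letting $\eta$ decrease to $0$ slowly enough with $n$ gives the depths $d_n$.
\end{proof}

\subsection{Proof of Lemma \ref{L2}}

A \emph{tree partition} is a partition of the cube obtained by successive axis-parallel cuts. Empty boxes are allowed, so the number of boxes can always be increased. Its \emph{trace} on a finite set of points is the list of the subsets lying in its boxes, from left to right. Counting traces is the usual way to handle data-dependent partitions \cite{Nobel}; see \cite{LLM} for trees. Let $\mathfrak P_j$ be the class of tree partitions with $6pj$ boxes.

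\begin{techlemma}\label{TL2}
\begin{enumerate}
\item[(i)] Tree partitions with $t$ boxes have at most $(4p)^t\binom{N+t}{t}$ traces on $N$ points. In particular, for $1\le j\le a$ and $N\le2a$, the number of traces of $\mathfrak P_j$, multiplied by $2^{6pj}$, is at most $\exp(C_1a\varphi(j/a))$, where $C_1$ depends only on $p$.
\item[(ii)] The boxes of any $j$ or fewer final cells are boxes of a single member of $\mathfrak P_j$.
\end{enumerate}
\end{techlemma}

\begin{proof}
(i) A trace is determined by the shape of the tree, the directions of the cuts and the number of points in each box. Indeed these numbers give, at each node, how many points go left, and those are the points with the smallest coordinates in the direction of the cut. There are at most $4^t$ shapes, $p^t$ choices of directions and $\binom{N+t}{t}\le(e(1+N/t))^t$ vectors of numbers.

(ii) The paths from the root to $j$ final cells form a subtree with $j-1$ branching nodes. It decomposes into $2j-1$ descending paths, each ending at a branching node or at a chosen cell. The last box of such a path can be cut out of its first box with $2p$ cuts, one for each face, in any order. Use these cuts and keep the cuts at the branching nodes. This produces $j+2p(2j-1)\le6pj$ boxes.
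\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
(i) At most $j=\lfloor a/k\rfloor$ final cells hold more than $k$ draws. By Technical Lemma \ref{TL2}(ii), the sum is at most $\max_{u\in\mathcal S}\sum_iu_i\xi_i$. Here $\mathcal S$ is the set of sign vectors, indexed by the sites, that are constant on the boxes of some member of $\mathfrak P_j$. This set is $\G$-measurable and $\log|\mathcal S|\le C_1a\varphi(1/k)$. By symmetrization and the finite class bound, the conditional expectation of the maximum is at most $2(2\log|\mathcal S|\sum_iv_i)^{1/2}$. Taking expectations proves (i).

(ii) Let $\Lambda$ be the maximum of $\nu(U)/\varphi(j/a)$ over all nonempty families of final cells. A family holding $j$ draws has at most $j$ cells. So $U$ is a union of boxes of a member of $\mathfrak P_j$, and it contains at most $j$ sites.

Condition on the resampling, and let $N$ be the number of distinct observations drawn. For each $j\le a$, apply \eqref{eq:rel} with $\delta=e^{-y-j}$ to the events $\{\X\in U,\M=0\}$, where $U$ ranges over all unions of boxes of a member of $\mathfrak P_j$. Technical Lemma \ref{TL2}(i) bounds the shatter coefficient. Since $a\varphi(j/a)\ge j\ge1$, a union bound over $j$ shows that, for every $y\ge0$,
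\[
\Lambda\le C(1+y)\,a/N
\]
with conditional probability at least $1-e^{-y}$, where $C$ depends only on $p$. Finally $N=\sum_i1/w_i$, so $a/N\le a^{-1}\sum_iw_i$, which has bounded moments.
\end{proof}

\subsection{Proof of Proposition \ref{P1}}

The idea is as follows. By \eqref{eq:energy}, few splits have a large gain. When a small leaf is cut from a large cell with a moderate gain, every deeper cut in the same direction also has a moderate gain. The partial sums of the noise, started at that leaf, then stay within a square-root boundary over many scales. This resembles a slow point of Brownian motion \cite{Davis}, and such starting points are rare. The difficulty is that the cells depend on the noise. We deal with it by placing the small leaves inside the boxes of a much coarser partition, over which a union bound is possible.

Fix $k$, $\tau$ and an integer $b\ge2$. A site is \emph{noisy} if $\rho_i\ge\tau$, and a final cell is \emph{small} if $N(A)\le k$. For a sign $\kappa\in\{-1,1\}$, a set $W$ of at most $\ell$ sites is \emph{$(\kappa,\ell)$-flat} if $\sum_{i\in W}v_i\le b\ell$ and there is a box $Q$ that contains at least $\ell/b$ noisy sites of $W$ and satisfies
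\[
\kappa\sum_{i\in W,\ \X_i\in Q}\xi_i\le4b\sqrt\ell .
\]

\begin{techlemma}\label{TL3}
There are $\gamma>0$ and $\ell_0$, depending only on $p,b,\tau$, such that
\[
\P[W\text{ is }(\kappa,\ell)\text{-flat}\,|\,\G]\le1-\gamma
\]
for all $\ell\ge\ell_0$, both signs $\kappa$, and every $\G$-measurable set $W$ of at most $\ell$ sites.
\end{techlemma}

\begin{proof}
We work conditionally on $\G$. We may assume that $\sum_Wv_i\le b\ell$ and, changing the sign of the $\xi_i$ if needed, that $\kappa=1$. Choose $\lambda$ with $\lambda\tau/b>4b+2C_0\sqrt{2b}$. Put $\ell_0=4\lambda^2$ and $\theta=\lambda/\sqrt\ell\le1/2$.

Let $\psi_i=\operatorname{sgn}\xi_i-\E\operatorname{sgn}\xi_i$, and let $\widetilde\P$ have density $\prod_{i\in W}(1+\theta\psi_i)$. Each factor lies in $[0,2]$ and has mean one. Under $\widetilde\P$ the $\xi_i$, $i\in W$, are independent, with means $\theta\rho_i$ and second moments at most $2v_i$. By \eqref{eq:max} and Markov's inequality, the event
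\[
\mathcal E=\Bigl\{\sup_Q\Bigl|\sum_{i\in W,\ \X_i\in Q}(\xi_i-\theta\rho_i)\Bigr|\le2C_0\sqrt{2b\ell}\Bigr\}
\]
has $\widetilde\P[\mathcal E]\ge1/2$. On $\mathcal E$, every box with at least $\ell/b$ noisy sites of $W$ satisfies
\[
\sum_{i\in W,\ \X_i\in Q}\xi_i\ge\theta\tau\ell/b-2C_0\sqrt{2b\ell}>4b\sqrt\ell,
\]
so $W$ is not flat. The density has second moment at most $(1+\theta^2)^\ell\le e^{\lambda^2}$. The Cauchy--Schwarz inequality gives $\P[\mathcal E]\ge e^{-\lambda^2}/4=:\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Fix a direction $h$. Let $E$ be the set of noisy sites lying in a small cell that is the left child of a split in direction $h$. We prove that $|E|=o_\P(a)$. Right children are treated in the same way after reversing the order, and a sum over $h$ then concludes. If $q>k$ there is no small cell, so we assume $q\le k$. For $i\in E$, let $A(i)$ be the parent of the final cell of $i$.

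Choose, in this order, integers $j_0,J,\ell_*,s\ge1$, independent of $n$, such that
\begin{gather*}
b^{j_0-1}\ge\max(k,\ell_0),\qquad 2(1-\gamma)^J\le1/b,\qquad \ell_*=b^{j_0+J},\\
s\ge b(k+\ell_*),\qquad C_1\varphi(1/s)\le(b\ell_*)^{-2}.
\end{gather*}
With $e_i$ as in Lemma \ref{L1}, put $\delta_n=(1+\sum_ie_i)/a=o_\P(1)$. We take $n$ so large that $a>K\ge\max(s,\,k+2b\ell_*)$.

\medskip\noindent\emph{Step 1: slow sites are rare in every coarse partition.}
Given a box, list its sites $i_1,\dots,i_R$ by increasing $h$-th coordinate. For $u\le R-\ell_*$ and $j_0<j\le j_0+J$, define the block
\[
W_j(u)=\{i_{u'}:\ u+b^{j-1}<u'\le u+b^j\}.
\]
Say that $i_u$ is \emph{slow} in the box if there is a sign $\kappa$ such that $W_j(u)$ is $(\kappa,b^j)$-flat for all these $j$. The $J$ blocks are disjoint. By Technical Lemma \ref{TL3}, a given site is slow with conditional probability at most $2(1-\gamma)^J\le1/b$.

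Given $\G$, fix the trace on the sites of a member of $\mathfrak P_{\lfloor a/s\rfloor}$, and count the sites that are slow in their own box. This count has mean at most $a/b$. Changing one $\xi_i$ changes it by at most $\ell_*$. By the bounded differences inequality, it exceeds $2a/b$ with probability at most $\exp(-2a/(b\ell_*)^2)$. By Technical Lemma \ref{TL2} and the choice of $s$, there are at most $\exp(a/(b\ell_*)^2)$ traces. Thus, with probability tending to one,
\begin{equation}\label{eq:slow}
\text{every member of $\mathfrak P_{\lfloor a/s\rfloor}$ has at most $2a/b$ slow sites, and }\ b\ell_*\delta_n\le1 .
\end{equation}
Steps 2 to 4 are deterministic and take place on this event.

\medskip\noindent\emph{Step 2: a coarse partition adapted to the tree.}
The \emph{level} of a cell is $\lfloor N(A)/s\rfloor$. A cell is \emph{heavy} if its level is positive. The levels of two children add up to at most the level of their parent. So a heavy cell has at most one child of the same level, and in that case its other child is not heavy. The heavy cells therefore fall into maximal descending paths of constant level, which we call \emph{segments}.

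A subtree whose root has level $l\ge1$ meets at most $2l-1$ segments. This follows by induction, because the children of the last cell of the first segment have levels smaller than $l$, with sum at most $l$. So there are at most $2\lfloor a/s\rfloor-1$ segments.

For a segment with first cell $A'$ and last cell $A''$, define its \emph{slab} and a set of draws,
\[
F=B(A')\cap\{\x^{(h)}<x_h^-(A'')\},\qquad I_F=\{i\in I(A'):\M_i^{(h)}=0,\ \X_i^{(h)}<x_h^-(A'')\}.
\]
The sites in $I_F$ are exactly the sites located in $F$. A draw of $I_F$ is in $I(A')$ but not in $I(A'')$. Hence the last heavy cell that contains it belongs to the segment and differs from $A''$. In particular, the sets $I_F$ of different segments are disjoint.

Replace each segment by $2p$ cuts that produce $B(A'')$ from $B(A')$, starting with the cut that removes $F$. Then perform the cut of $A''$, if it has one, and continue in its heavy children. This gives a tree partition with at most $1+(2p+1)(2\lfloor a/s\rfloor-1)\le6p\lfloor a/s\rfloor$ boxes, among which are all the slabs. By \eqref{eq:slow}, at most $2a/b$ sites are slow in their slab.

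Let $i\in E$. Since $k<s\le K$, the cell $A(i)$ is the last heavy cell containing $i$. If $A(i)$ is not the last cell of its segment, the segment continues with its right child, and so $i$ lies in the slab of that segment. We also have the following property:
\begin{equation}\label{eq:order}
\text{if $i,i'\in E$ lie in the same slab and $\X_{i'}^{(h)}>\X_i^{(h)}$, then $i'\in I(A(i))$.}
\end{equation}
Indeed, $A(i)$ and $A(i')$ belong to the same segment. If $A(i')$ were a strict ancestor of $A(i)$, its cut would send $i'$ to the left and $i$ to the right, which contradicts their order.

\medskip\noindent\emph{Step 3: exceptional sites.}
Give draw $i$ the weight $1+v_i+e_i/\delta_n$. The total weight is at most $2a+\sum_iv_i$. In a slab with ordered sites $i_1,\dots,i_R$, put, for $u+\ell\le R$,
\[
I_F(u,\ell)=\{i\in I_F:\ \X_{i_u}^{(h)}<\X_i^{(h)}\le\X_{i_{u+\ell}}^{(h)}\}.
\]
We discard from $E$ the sites $i$ of the following five kinds. In the last two, $i=i_u$ in its slab.
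\begin{enumerate}
\item[(1)] $A(i)$ is the last cell of its segment, or $i$ is among the last $\ell_*$ sites of its slab. There are at most $(k+\ell_*)\,2a/s\le2a/b$ of these.
\item[(2)] $A(i)$ has depth less than $d_n$. There are at most $k\sqrt a$ of these.
\item[(3)] $G(A(i))>b$. By \eqref{eq:energy}, there are at most $k\sum_iY_i^2/b$ of these.
\item[(4)] For some $1\le\ell\le R-u$, the set $I_F(u,\ell)$ has weight larger than $b\ell$. There are at most $(2a+\sum_iv_i)/b$ of these.
\item[(5)] For some $b\le\ell\le R-u$, fewer than $2\ell/b$ of the sites $i_{u+1},\dots,i_{u+\ell}$ belong to $E$. There are at most $3a/b$ of these.
\end{enumerate}
The last two counts follow from the covering argument of the rising sun lemma. For (4), take the first offending position $u$ and a corresponding $\ell$, cover the positions $u,\dots,u+\ell-1$, and repeat from the next offending position not yet covered. The selected sets $I_F(u,\ell)$ are disjoint, so $b\sum\ell$ is at most the total weight. For (5), cover $u,\dots,u+\ell$ instead. These intervals are disjoint, and each contains at most $1+2\ell/b\le3\ell/b$ elements of $E$.

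\medskip\noindent\emph{Step 4: every remaining site is slow.}
Let $i=i_u\in E$ be a site that was not discarded, and write $A=A(i)$. For $j_0\le j\le j_0+J$, consider the $h$-set
\[
S_j=\{i'\in I(A):\ \M_{i'}^{(h)}=0,\ \X_{i'}^{(h)}\le\X_{i_{u+b^j}}^{(h)}\}.
\]
Its members with $\X_{i'}^{(h)}\le\X_i^{(h)}$ belong to the small cell of $i$. The others belong to $I_F(u,b^j)$, which has at most $b^{j+1}$ elements because $i$ is not of kind (4). On the other hand, $i$ is not of kind (5), so \eqref{eq:order} gives $|S_j|\ge2b^{j-1}$. Thus
\[
q\le k\le|S_j|\le k+b^{j+1}\le2b^{j+1}\le K-k\le N(A)-q,
\]
and $S_j$ is admissible. Direction $h$ was offered at $A$, so $G(A,S_j)\le G(A)\le b$. By \eqref{eq:gain}, for $j>j_0$,
\begin{equation}\label{eq:block}
\Bigl|\sum_{i'\in S_j\setminus S_{j-1}}(Y_{i'}-\bar Y_A)\Bigr|\le2\sqrt{2b^{j+2}}\le3b\sqrt{b^j}.
\end{equation}
Since $A$ has depth at least $d_n$, we have $c_{i'}=c_i$ throughout $I(A)$. By \eqref{eq:dec}, the sum in \eqref{eq:block} equals
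\[
\sum_{i'\in W_j(u),\ \X_{i'}\in B(A)}\xi_{i'}\ +\sum_{i'\in S_j\setminus S_{j-1}}(Z_{i'}-c_{i'})\ +\ |S_j\setminus S_{j-1}|\,(c_i-\bar Y_A).
\]
The weight of $I_F(u,b^j)$ is at most $b^{j+1}$. So the middle term is at most $b^{j+1}\delta_n\le1$ in absolute value, and also $\sum_{W_j(u)}v_{i'}\le b\cdot b^j$. Choose $\kappa$ with $\kappa(c_i-\bar Y_A)\ge0$. This sign does not depend on $j$, and
\[
\kappa\sum_{i'\in W_j(u),\ \X_{i'}\in B(A)}\xi_{i'}\le3b\sqrt{b^j}+1\le4b\sqrt{b^j}.
\]
Finally, $W_j(u)$ contains at least $2b^{j-1}-b^{j-1}=b^j/b$ elements of $E$. They are noisy, and they lie in $B(A)$ by \eqref{eq:order}. Hence every block $W_j(u)$ is $(\kappa,b^j)$-flat, with $Q=B(A)$. So $i$ is slow in its slab.

\medskip
Adding the counts of Steps 2 and 3, we obtain, with probability tending to one,
\[
\frac{|E|}a\le\frac k{\sqrt a}+\frac1b\Bigl(9+\frac ka\sum_iY_i^2+\frac1a\sum_iv_i\Bigr).
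\]
The expression in parentheses has expectation at most $9+(k+2)\E Y^2$. Since $b$ is arbitrary, $|E|=o_\P(a)$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Let $T_i=\bar Y_A$, where $A$ is the final cell of draw $i$. The final cells refine $\mathcal P_{d_n}$, so \eqref{eq:dec} gives
\[
\frac1a\sum_i|T_i-c_i|\le\frac1a\sum_ie_i+\frac1a\sum_{A\text{ final}}\Bigl|\sum_{i\in I(A)}\xi_i\Bigr| .
\]
The first term is $o_\P(1)$ by Lemma \ref{L1}. For the second, fix $k$ and $\tau$ and separate three contributions.
\begin{itemize}
\item The cells with $N(A)>k$ contribute at most $C\sqrt{\varphi(1/k)}$ in expectation, by Lemma \ref{L2}(i).
\item In the small cells, the sites that are not noisy contribute at most $\tau$ in expectation, because $\E\sum_i|\xi_i|\one_{\rho_i<\tau}\le\tau a$.
\item The small cells hold $o_\P(a)$ noisy sites. In case (a) this is Proposition \ref{P1}. In case (b) their number is at most $kt_n=o(a)$. Since $\sum_i\xi_i^2=O_\P(a)$, they contribute $o_\P(1)$ by the Cauchy--Schwarz inequality.
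\end{itemize}
Letting $n\to\infty$, and then $k\to\infty$ and $\tau\to0$, we get $a^{-1}\sum_i|T_i-c_i|\to0$ in probability.

For $\eta>0$, the final cells on which $|T_i-c_i|>\eta$ therefore hold $o_\P(a)$ draws. The union of their boxes is $\{|T-c|>\eta\}$, and its $\mu$-measure is $o_\P(1)$ by Lemma \ref{L2}(ii). With Lemma \ref{L1}, this proves that $T(\X)\to m(\X)$ in probability.

It remains to check uniform integrability. For $y>0$, let $f_y$ be the fraction of draws with $|T_i|>y$. Jensen's inequality gives $\sum_i|T_i|^\beta\le\sum_i|Y_i|^\beta$, so $\E f_y\le y^{-\beta}\E|Y|^\beta$. For $0<\theta<1$ we have $\varphi(x)\le C_\theta x^\theta$ on $[0,1]$. By Lemma \ref{L2}(ii) and H\"older's inequality,
\[
\P[|T(\X)|>y]\le\pi^{-1}C_\theta\,\E[\Lambda f_y^\theta]\le\pi^{-1}C_\theta\bigl(\E\Lambda^{1/(1-\theta)}\bigr)^{1-\theta}(\E f_y)^\theta\le C'y^{-\beta\theta},
\]
with $C'$ independent of $n$. Given $r<\beta$, choose $\theta$ with $\beta\theta>r$. Since $m(\X)\in L^\beta$, the variables $|T(\X)-m(\X)|^r$ are uniformly integrable, and the theorem follows. \qed

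\section{Proof of Theorem \ref{T2}}\label{sec:sharp}

We keep the notation of Section \ref{sec:proof} and argue along a subsequence.

\paragraph{Cells that are too large.}
Suppose that $K\ge\delta a$ for some $\delta\in(0,1)$, and take $\pi^\star=1-\delta/8$. Starting from the root and always moving to the larger child, we reach a final cell with at least $\delta a/2$ draws. With probability tending to one, at most $\delta a/4$ draws are incomplete. The box of this cell then contains at least $\delta a/4$ of the points $\X_i$. By \eqref{eq:max}, its volume is at least $\delta/5$ with probability tending to one.

Since $m(\X)$ has no atoms, there is $\eta>0$ such that $\mu\{|m-y|\le\eta\}\le\delta/10$ for all $y\in\R$. The tree is constant on the box, so $\liminf\P[|T(\X)-m(\X)|>\eta]\ge\delta/10$.

\paragraph{Cells that are too small.}
Suppose now that $K$ is constant. Lemma \ref{L1} applies. There are no repeated draws, so every examined cell is split and every final cell holds at most $K$ draws. By Lemma \ref{L2}(ii) we can choose $\delta\in(0,1/(3K))$, depending only on $p$ and $K$, such that $2\varphi(3K\delta)\,\E\Lambda\le1/2$. Take $\pi^\star=1-\delta\ge1/2$. Then choose $\eta>0$ such that
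\[
32p\,\bigl((K+1)\eta/\sigma\bigr)^\delta<1 .
\]
Call a final cell \emph{accurate} if $|T_i-c_i|\le\eta$ for its draws. By \eqref{eq:dec}, an accurate cell $A$ is of one of three kinds.
\begin{itemize}
\item It holds an incomplete draw. There are at most $\delta a+o_\P(a)$ such cells.
\item It has $\sum_{I(A)}e_i>\eta$. There are $o_\P(a)$ such cells, by Lemma \ref{L1}.
\item All its draws are sites, and $|\sum_{I(A)}\xi_i|\le(K+1)\eta$.
\end{itemize}
Given $\G$, the $\xi_i$ at the sites are independent $\mathcal N(0,\sigma^2)$ variables. A fixed nonempty set of sites therefore satisfies the last inequality with probability at most $(K+1)\eta/\sigma$, and disjoint sets do so independently. The tree has at most $a$ final cells. By Technical Lemma \ref{TL2}(i), there are at most $(16p)^a$ possible traces, and each has at most $2^a$ subfamilies. So the probability that there are at least $\delta a$ cells of the third kind is at most $(32p)^a((K+1)\eta/\sigma)^{\delta a}$, which tends to zero.

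With probability tending to one, the accurate cells thus hold at most $3K\delta a$ draws. Lemma \ref{L2}(ii) gives
\[
\P[|T(\X)-c(\X)|\le\eta]\le2\varphi(3K\delta)\,\E\Lambda+o(1)\le\tfrac12+o(1).
\]
By Lemma \ref{L1}, $c(\X)$ converges to $m(\X)$ in probability. Hence $T(\X)$ does not. \qed

\end{document}
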